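# A Short Proof of the Fair Prediction Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way of making an automated decision system fair is to require that its average prediction be the same across protected groups. The Fair Prediction Theorem of Plečko and Bareinboim (2022) shows the limits of this practice: in a random linear causal model, the best predictor meeting the requirement is almost never free of direct, indirect, and spurious effects. Their proof relies on real algebraic and integral geometry, and gives a non-explicit tolerance that depends on the number of variables. In this paper, we derive the theorem from a single linear identity. The argument also gives a stronger result. In every dimension, the direct effect exceeds $1/30$ in absolute value with probability at least $3/4$. The probability that it is at most $\epsilon$ is $O(\epsilon\log(1/\epsilon))$, and no dimension-free bound has a better order.

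## 1. Introduction

Predictions learned from historical data now inform decisions on hiring, lending, and admissions, and they may inherit the disparities found in those data. A popular safeguard is to constrain the learner so that the *total variation* (TV), the gap in mean prediction between two groups, equals zero. The legal doctrines of disparate treatment and disparate impact, however, are also concerned with how a gap arises (Barocas and Selbst, 2016). The TV is made up of direct, indirect, and spurious effects (Zhang and Bareinboim, 2018), and it can vanish simply because these cancel. The Fair Prediction Theorem (Plečko and Bareinboim, 2022, Sec. 5.2) says that such cancellation is the typical outcome of constrained learning.

### State of the art & challenges

The proof of Plečko and Bareinboim (2022, Appendix A.3) starts by solving the constrained regression through the inverse of a moment matrix. It expands the entries of that matrix over the treks of the causal diagram, in order to place the exceptional models on an algebraic hypersurface. It then bounds the degree of the hypersurface, and applies the inequalities of Łojasiewicz and Crofton to control the volume of a neighborhood of it. The resulting constants are unspecified and depend on the dimension. We know of no other route to the theorem. (The work later appeared as a monograph, Plečko and Bareinboim, 2024; our comparisons refer to the 2022 text.)

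The difficulty in this approach comes from describing the optimal predictor as a function of all the structural coefficients at once. As we show, the optimal predictor need not be computed, and only three of the coefficients need to be random.

### 1.1 Contributions

In Sec. 2, we recall the model and the fairness measures. In Sec. 3, we state the results and relate them to earlier work. The proofs are in Appendix A. Specifically:

1. We give a short, self-contained proof of the Fair Prediction Theorem (Thm. 4), using an orthogonal projection and a one-dimensional integral.
2. We obtain an explicit bound that does not depend on the dimension, and show that its order is optimal (Ex. 1).
3. We show that each of the three effects is, on its own, almost never zero whenever its pathway is present (Prop. 5).

For completeness, Appendix B gives a condensed proof of the Fairness Map, the other central theorem of the same work. It is not used elsewhere.

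## 2. Foundations

### 2.1 Linear Standard Fairness Model

We consider a protected attribute $X$ with values $x_0=0$ and $x_1=1$, confounders $Z\in\mathbb R^{n_Z}$, mediators $W\in\mathbb R^{n_W}$, and an outcome $Y$. We write $V=(X,Z,W)$, and call the coordinates of $Z$ and $W$ *covariates*.

**Definition 1 (Random Linear SFM; Plečko and Bareinboim, 2022).** A linear standard fairness model (SFM) is a structural causal model $\mathcal M$ of the form

$$
\begin{aligned}
X&\gets \text{Bernoulli}(\operatorname{expit}(U)),\\
Z&\gets a_{UZ}U+a_{ZZ}Z+\xi_Z,\\
W&\gets a_{XW}X+a_{ZW}Z+a_{WW}W+\xi_W,\\
Y&\gets a_{XY}X+a_{ZY}Z+a_{WY}W+\xi_Y.
\end{aligned}
$$

Here $\operatorname{expit}(u)=e^u/(1+e^u)$ and $U\sim N(0,1)$. The coordinates of $\xi_Z,\xi_W,\xi_Y$ are standard normal, independent of each other and of $(U,X)$. Covariates are listed in causal order, so $a_{ZZ}$ and $a_{WW}$ are strictly lower triangular. The model is *random* if its edge coefficients are drawn independently and uniformly from $[-1,1]$.

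Throughout, $\mathbb P$ refers to the draw of the coefficients, while $\mathbb E$ and $L^2$ refer to the population of a fixed model. The *outcome coefficients* are those on the edges into $Y$, and all others are *upstream*. Note that $V$ depends only on the upstream coefficients.

### 2.2 Fairness Measures

Let $W_x$ be the value of $W$ when the mechanism of $X$ is replaced by the constant $x$. For any integrable random variable $R$, let $\mathrm{TV}(R)=\mathbb E[R\mid x_1]-\mathbb E[R\mid x_0]$.

**Definition 2 ($x$-specific Effects; Zhang and Bareinboim, 2018).** The direct, indirect, and spurious effects of $X$ on a predictor $f(X,Z,W)$ are

$$
\begin{aligned}
x\text{-DE}(f)&=\mathbb E[f(x_1,Z,W_{x_0})-f(x_0,Z,W_{x_0})\mid x_0],\\
x\text{-IE}(f)&=\mathbb E[f(x_0,Z,W_{x_1})-f(x_0,Z,W_{x_0})\mid x_0],\\
x\text{-SE}(f)&=\mathbb E[f(x_0,Z,W_{x_0})\mid x_1]-\mathbb E[f(x_0,Z,W_{x_0})\mid x_0].
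\end{aligned}
$$

In words, the measures record the transition $x_0\to x_1$ along the direct edge, through the mediators, and through the confounders, respectively. Each is linear in $f$. When $f$ is itself linear, $x\text{-DE}(f)$ is its coefficient of $X$.

## 3. Fair Prediction

**Definition 3 (TV-compliance; Plečko and Bareinboim, 2022).** Let

$$
\widehat f=\operatorname*{arg\,min}_{f\text{ linear}}\ \mathbb E\big[(Y-f(X,Z,W))^2\big]\quad\text{subject to}\quad \mathrm{TV}(f)=0. \tag{1}
$$

The model $\mathcal M$ is *$\epsilon$-TV-compliant* if $|x\text{-DE}(\widehat f)|$, $|x\text{-IE}(\widehat f)|$, and $|x\text{-SE}(\widehat f)|$ are all at most $\epsilon$.

Everything below holds whether or not $f$ is allowed an intercept. We will use the function

$$
h(s)=\int_0^1\min\{1,s/t\}\,dt=s\big(1+\log(1/s)\big),\qquad 0<s\le 1.
$$

To ground the definition, we start with the smallest interesting case.

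**Example 1 (Hiring with a Single Test).** A company predicts job performance $Y$ from gender $X$ and a test score $W$, where

$$
W\gets\lambda X+\xi_W,\qquad Y\gets\alpha X+\beta W+\xi_Y.
$$

The predictor $b_XX+b_WW$ has TV equal to $b_X+\lambda b_W$. Up to an intercept, the feasible predictors are therefore the multiples of $W-\lambda X=\xi_W$, and the best of them is $\widehat f=\beta(W-\lambda X)$. Hence

$$
x\text{-DE}(\widehat f)=-\beta\lambda,\qquad x\text{-IE}(\widehat f)=\beta\lambda,\qquad x\text{-SE}(\widehat f)=0.
$$

The company reaches parity by offsetting the indirect effect with a direct one. For $0<\epsilon\le1$, the probability of $\epsilon$-TV-compliance is exactly $\mathbb P(|\beta\lambda|\le\epsilon)=h(\epsilon)$. $\square$

### 3.1 The Fair Prediction Theorem

The next result shows that no larger model does much better than Ex. 1.

**Theorem 4 (Fair Prediction Theorem, dimension-free form).** *Let $\mathcal M$ be a random linear SFM with $n_Z+n_W\ge1$. For every $0<\epsilon\le 3/4$,*

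$$
\mathbb P(\mathcal M\text{ is }\epsilon\text{-TV-compliant})\ \le\ \mathbb P\big(|x\text{-DE}(\widehat f)|\le\epsilon\big)\ \le\ \epsilon+h(4\epsilon/3). \tag{2}
$$

*In particular:*

*(i) the set of $0$-TV-compliant models has Lebesgue measure $0$;*

*(ii) for $\epsilon=1/30$, we have $\mathbb P(\mathcal M\text{ is }\epsilon\text{-TV-compliant})\le 1/4$.*

The proof is in Appendix A.1. In words, for any covariate $S$, the predictor $S-\mathrm{TV}(S)X$ already satisfies the constraint, so the regression in Eq. 1 would return it unchanged. Its direct effect is $-\mathrm{TV}(S)$. The direct effect of $\widehat f$ must therefore respond to one of the two coefficients $a_{XY}$ and $a_{SY}$, and it is small only if that coefficient falls in a short interval.

The original theorem consists of (i), together with (ii) for an unspecified $\epsilon=\epsilon(n_Z,n_W)$. The condition $n_Z+n_W\ge1$ is implicit there. It is necessary, since without covariates every feasible predictor is constant. Ex. 1 shows that the order $\epsilon\log(1/\epsilon)$ in Eq. 2 cannot be improved uniformly over dimensions. Since $h(1/14)>1/4$, it also shows that $1/30$ cannot be replaced by $1/14$.

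### 3.2 Indirect & Spurious Effects

Thm. 4 needs only the direct effect. The other two effects persist as well.

**Proposition 5 (Persistence of Each Effect).** *Let $\mathcal M$ be a random linear SFM and $0<\epsilon\le3/4$.*

*(a) If $n_Z\ge1$, then $\mathbb P(|x\text{-SE}(\widehat f)|\le\epsilon)\le\epsilon+h(4\epsilon/3)$.*

*(b) If $n_W\ge1$, then the coefficients of $W$ in $\widehat f$ equal $a_{WY}$, and $\mathbb P(|x\text{-IE}(\widehat f)|\le\epsilon)\le h(\epsilon)$.*

The proof is in Appendix A.2. Part (b) says that the TV constraint leaves the indirect effect exactly as it was in the outcome $Y$.

**Remark 6 (Robustness).** The particular distributions in Def. 1 serve only to make the constants explicit. Step 1 of the proof of Thm. 4 applies whenever the variables are square-integrable and the regressors are linearly independent in $L^2$. If some covariate has nonzero TV for almost every choice of coefficients, then Eq. 5 below and dominated convergence show that the probability of compliance tends to $0$ with $\epsilon$. Both conclusions of the original theorem follow.

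### 3.3 Relations with the literature

The statement being reproved, the model, and the reduction to the direct effect are due to Plečko and Bareinboim (2022). Their hypersurface argument also requires that the direct effect not vanish identically as a function of the coefficients. This is left implicit there, and follows from Eq. 4 below.

Regression with equal group means was solved in closed form by Calders et al. (2013), and treated through projection onto a subspace by Wei et al. (2023). Tierny et al. (2025) describe how the stronger constraint of distributional parity changes the coefficients of a linear model. For one confounder and one mediator, Kichutkin and Marx (2026) compute the three effects of a linear predictor and note that parity allows them to cancel.

Residualized predictors such as $S-\mathrm{TV}(S)X$ are well known (e.g., Kilbertus et al., 2017). Proving that a set is negligible by slicing it along a few chosen directions is also standard (Hunt et al., 1992), and was used in causal fairness by Nilforoshan et al. (2022). Our contribution is to use one residualized predictor as a test of the constrained regression, which turns out to give the entire theorem.

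## 4. Conclusions

The Fair Prediction Theorem has an elementary explanation. Constrained least squares is linear in the outcome and preserves every predictor that already has zero TV, including those that achieve it by cancellation. A single such predictor, built from the attribute and one covariate, forces a direct effect in almost every model. Further covariates do not weaken this conclusion, so a designer who wants the causal effects removed cannot rely on the TV constraint to do it.

## Appendix A. Proofs

### A.1 Proof of Thm. 4

Let $S$ be the first covariate in the causal order, that is, $S=Z_1$ if $n_Z\ge1$ and $S=W_1$ otherwise. Put $c=\mathrm{TV}(S)$.

**Step 1: the outcome coefficients.** Fix the upstream coefficients. The constant $1$ and the coordinates of $V$ are linearly independent in $L^2$, since $X$ is non-constant and each covariate brings its own independent noise. We may thus identify linear predictors with random variables. Those with zero TV form a subspace $\mathcal K$, and $\widehat f=\Pi Y$, where $\Pi$ is the orthogonal projection onto $\mathcal K$.

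Define the linear functional $D(R)=x\text{-DE}(\Pi R)$ on $L^2$. It does not depend on the outcome coefficients, and

$$
x\text{-DE}(\widehat f)=D(Y)=\sum_i a_{V_iY}\,D(V_i)+D(\xi_Y). \tag{3}
$$

Since $\mathrm{TV}(X)=1$, the predictor $S-cX$ lies in $\mathcal K$ and is fixed by $\Pi$. Its coefficient of $X$ is $-c$, so

$$
D(S)-c\,D(X)=-c. \tag{4}
$$

Therefore $m=\max\{|D(S)|,|D(X)|\}$ satisfies $(1+|c|)\,m\ge|c|$.

Suppose $c\ne0$. In Eq. 3, one of $a_{SY}$ and $a_{XY}$ is multiplied by $\pm m$. Given all the other coefficients, the event $|D(Y)|\le\epsilon$ confines this one to an interval of length $2\epsilon/m$. Its density is at most $1/2$, and so

$$
\mathbb P\big(|x\text{-DE}(\widehat f)|\le\epsilon\ \big|\ \text{upstream coefficients}\big)\ \le\ \frac{\epsilon}{m}\ \le\ \epsilon+\frac{\epsilon}{|c|}. \tag{5}
$$

**Step 2: the upstream coefficients.** We claim that $c=\delta a$, where $a$ is a single edge coefficient and $\delta\ge3/4$ is a constant. If $n_Z=0$, then $S=aX+\xi_{W_1}$ and $\delta=1$. Otherwise $S=aU+\xi_{Z_1}$ and $\delta=\mathrm{TV}(U)$. Each group has probability $1/2$ by symmetry, and $2\operatorname{expit}(u)-1=\tanh(u/2)$. Gaussian integration by parts and $|\tanh t|\le|t|$ then give

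$$
\delta=2\,\mathbb E[U\tanh(U/2)]=\mathbb E[1-\tanh^2(U/2)]\ge1-\tfrac14\mathbb E[U^2]=\tfrac34.
$$

The left side of Eq. 5 is also at most $1$, and $|a|$ is uniform on $[0,1]$. Averaging over the upstream coefficients,

$$
\mathbb P\big(|x\text{-DE}(\widehat f)|\le\epsilon\big)\le\epsilon+\int_0^1\min\Big\{1,\frac{4\epsilon}{3t}\Big\}\,dt=\epsilon+h(4\epsilon/3).
$$

This proves Eq. 2, whose first inequality holds by definition. Letting $\epsilon\downarrow0$ gives (i). At $\epsilon=1/30$ the bound equals $\frac1{30}+\frac2{45}\big(1+\log\frac{45}{2}\big)<0.22$, which gives (ii). $\blacksquare$

All events above are measurable. Indeed, $\mathcal K$ has a basis consisting of $V_i-\mathrm{TV}(V_i)X$ for the covariates $V_i$, together with $1$ if an intercept is used. This basis varies continuously with the coefficients, and hence so does $\widehat f$.

### A.2 Proof of Prop. 5

(a) Repeat the proof of Thm. 4 with $D(R)=x\text{-SE}(\Pi R)$. Here $S=Z_1$, and $x\text{-SE}(Z_1-cX)=c$ by Def. 2. Only the sign on the right side of Eq. 4 changes.

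(b) By its structural equation, each $\xi_{W_j}$ is a linear function of $V$. It is independent of $X$, so it lies in $\mathcal K$ and is orthogonal to $Y-\widehat f$. Write $Y-\widehat f=d_0+\sum_i d_{V_i}V_i+\xi_Y$. If $W_j$ were the last mediator with $d_{W_j}\neq0$, then, since $\xi_{W_j}$ is independent of $\xi_Y$ and of all variables preceding $W_j$, we would have

$$
0=\mathbb E[(Y-\widehat f)\,\xi_{W_j}]=d_{W_j},
$$

a contradiction. The coefficients of $W$ in $\widehat f$ are thus $a_{WY}$, and

$$
x\text{-IE}(\widehat f)=\sum_j a_{W_jY}\,\mathbb E[(W_j)_{x_1}-(W_j)_{x_0}\mid x_0].
$$

The first term is $a_{W_1Y}\,a_{XW_1}$, and no other term involves $a_{W_1Y}$. Given all the remaining coefficients, the event $|x\text{-IE}(\widehat f)|\le\epsilon$ has probability at most $\min\{1,\epsilon/|a_{XW_1}|\}$, whose average is $h(\epsilon)$. $\blacksquare$

## Appendix B. The Fairness Map

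We prove the implications that make up the Fairness Map, as tabulated by Plečko and Bareinboim (2022, Appendix A.1). The argument condenses their seven lemmas and contains no new idea, except that it reads the required independences from the structural equations instead of using counterfactual graphs or do-calculus.

Consider any model compatible with the SFM, not necessarily linear. Thus $X$ does not affect $Z$, and $W\gets f_W(X,Z,U_W)$, $Y\gets f_Y(X,Z,W,U_Y)$, with $(U_W,U_Y)$ independent of $(X,Z)$. The exogenous variables are mutually independent, and confounding is represented by shared ones. Both groups have positive probability, and potential responses are integrable. Define

$$
\Delta_{\rm TE}=Y_{x_1}-Y_{x_0},\qquad \Delta_{\rm DE}=Y_{x_1,W_{x_0}}-Y_{x_0},\qquad \Delta_{\rm IE}=Y_{x_1,W_{x_0}}-Y_{x_1},
$$

where, as in the map, the indirect effect uses the transition $x_1\to x_0$. The five *levels* of an effect (general, $x$-specific, $z$-specific, $v'$-specific, unit) are the conditional expectations of its $\Delta$ given, respectively, nothing, $X$, $Z$, a set of observed variables $V'\supseteq Z$, and all exogenous variables. With $m_{xx'}=\mathbb E[Y_x\mid x']$, the spurious measures are $x\text{-SE}_{x,x'}=m_{xx'}-m_{xx}$ and $\text{Exp-SE}_x=\mathbb E[Y_x]-\mathbb E[Y\mid x]$.

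**Theorem 7 (Fairness Map; Plečko and Bareinboim, 2022).**

*(a) Decomposability. At every level, $\mathrm{TE}=\mathrm{DE}-\mathrm{IE}$. Moreover,*

$$
\mathrm{TV}(Y)=\mathbb E[\Delta_{\rm TE}]+\text{Exp-SE}_{x_0}-\text{Exp-SE}_{x_1}=\mathbb E[\Delta_{\rm TE}\mid x_0]-x\text{-SE}_{x_1,x_0}.
$$

*(b) Power. An effect that vanishes almost surely at one level does so at all earlier levels. For $x\neq x'$, we have $\text{Exp-SE}_x=0$ if and only if $x\text{-SE}_{x,x'}=0$.*

*(c) Admissibility. If $X$ is not a parent of $Y$, then $\Delta_{\rm DE}=0$. If no parent of $Y$ is a proper descendant of $X$, then $\Delta_{\rm IE}=0$. If $X$ and $Y$ share no observed or latent ancestor once the edges out of $X$ are removed, then the spurious measures vanish.*

**Proof.** (a) Take conditional expectations in $\Delta_{\rm TE}=\Delta_{\rm DE}-\Delta_{\rm IE}$. Since $Y=Y_x$ on $\{X=x\}$, we have $\mathbb E[Y\mid x]=m_{xx}$, and all three displayed expressions equal $m_{x_1x_1}-m_{x_0x_0}$.

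(b) Each $\Delta$ is a function of $(Z,U_W,U_Y)$, so $\mathbb E[\Delta\mid Z]=\mathbb E[\Delta\mid X,Z]$. By the tower property, each level is then a conditional expectation of the next. The second claim follows from $\text{Exp-SE}_x=P(x')\,(m_{xx'}-m_{xx})$.

(c) In the first two cases, every parent of $Y$ has the same value in both terms of the relevant $\Delta$. In the third, $X$ and $Y_x$ are functions of disjoint sets of exogenous variables, so $m_{xx'}=m_{xx}=\mathbb E[Y_x]$. $\blacksquare$
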